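# A Short Proof that Balanced Wandering Learns Near-Best Responses in Extensive-Form Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Greenwald, Li, and Sodomka showed that a near-optimal policy in a tree-shaped Markov decision process (MDP) can be learned by simulating from the root and then solving the empirical model. We give a short proof of their sample complexity theorem, for the same algorithm, using Hoeffding's inequality and one induction on the tree. The induction bounds the value error at a state multiplied by the square root of the number of visits to that state, so we never need to show that a state is visited often. The bound also improves: at horizon $H$, the dependence on the accuracy falls from $\epsilon^{-2H}$ to $\epsilon^{-2}$.

## 1 Introduction

A player facing fixed opponents in an extensive-form game (EFG) with perfect recall is in effect solving a tree-shaped MDP. If she can simulate the game, she can play it many times, record the transition frequencies, and optimize against them. Because every simulation starts at the root, she cannot choose how often each state is sampled, and parts of her model may be badly wrong.

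The main theorem of Greenwald, Li, and Sodomka [2, Theorem 5] says that this method nevertheless succeeds. Their proof separates rare paths from regular ones, bounds the probability of the former, shows that the latter are sampled often, and passes from transition errors to path errors to reward errors. It takes five lemmas, two auxiliary theorems, and the tuning of four parameters.

In this paper, we prove the theorem without estimating the probability of any path or the number of visits to any state. We show instead that the value error at a state visited $n$ times is at most a constant over $\sqrt n$, whatever $n$ turns out to be. This property passes from children to their parent by the Cauchy–Schwarz inequality, and at the root, $n$ is the sample size.

Section 2 defines the model and recalls its connection to games. Section 3 states the algorithm and the theorems. Section 4 discusses earlier work, and Section 5 summarizes. The complete proof is in Appendix A.

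## 2 From EFGs to Tree-Shaped MDPs

**Definition 1 (Tree-shaped MDP).** *A tree-shaped MDP of horizon $H\ge1$ consists of:*

- *a finite tree of states, with root $s^0$ and depth at most $H$;*
- *a nonempty set of at most $A$ actions at each non-terminal state;*
- *for each state-action pair $(s,a)$, a distribution $T(s,a,\cdot)$ on the children of $s$, whose support (the* successors *of the pair) has size at most $S$;*
- *a total reward $r(z)\in[0,1]$ for each terminal state $z$.*

A tree with branching factor $S$ satisfies the condition on successors. Different actions may share successors. Rewards at intermediate states are covered too, since a terminal state determines its path, and we can let $r(z)$ be the sum of the rewards along it.

A *policy* $\pi$ assigns a distribution over actions to each non-terminal state. We write $V^\pi(s)\in[0,1]$ for the expectation of $r(z)$ when $\pi$ is followed from $s$, and put $R(\pi)=V^\pi(s^0)$. A policy is *$\epsilon$-optimal* if $R(\pi)\ge\max_{\pi'}R(\pi')-\epsilon$.

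The following observation, from [2], explains why the theorem applies to games. The sample complexity proof does not use it.

**Observation 1.** *In a finite EFG with perfect recall and payoffs in $[0,1]$, fix behavioral strategies for all players but $i$. Then $i$ faces a tree-shaped MDP whose $\epsilon$-optimal policies are her $\epsilon$-best responses.*

*Proof.* Take as states the information sets of $i$, the terminal nodes, and a new root with one action. By perfect recall, all nodes of a non-root state $s'$ follow the same sequence of $i$'s information sets and actions. Let $(s,a)$ be its last entry, or the root and its action if the sequence is empty. Make $s$ the parent of $s'$.

For each node of $s'$, multiply the probabilities of the chance and opponent moves leading to it, and let $w(s')$ be the sum of these products. Set $w(s^0)=1$, and discard states with $w=0$. Given a strategy for $i$, let $x$ be the product of her own action probabilities on the way to $s'$. She reaches $s$ and plays $a$ with probability $xw(s)$, and she reaches $s'$ with probability $xw(s')$. Hence $T(s,a,s')=w(s')/w(s)$ defines transition probabilities that do not depend on her strategy. They give each terminal node the same probability as in the game, so expected payoffs agree. □

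## 3 RL Approach to Solving Tree-Shaped MDPs

### 3.1 Sampling Algorithm

We use the algorithm analyzed in [2], whose exploration strategy is called *balanced wandering*.

**Algorithm 1**

1. Run $N$ simulations from the root. At each state, play an action that has so far been tried least often there, breaking ties uniformly at random.
2. Let $n(s)$, $n(s,a)$, and $n(s,a,s')$ count the visits to $s$, the plays of $a$ at $s$, and the resulting transitions to $s'$. The *learned MDP* has transitions $\hat T(s,a,s')=n(s,a,s')/n(s,a)$ and the observed terminal rewards.
3. Return the *learned policy* $\hat\pi$, which is any optimal policy of the learned MDP.

Untried pairs and unvisited terminal states may be filled in arbitrarily, provided all values stay in $[0,1]$. We write $\hat V^\pi$ and $\hat R$ for values in the learned MDP.

### 3.2 Sample Complexity

The theorem to be proved is the following.

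**Theorem 1 (Greenwald, Li, and Sodomka [2, Theorem 5]).** *Let a tree-shaped MDP have horizon $H$, branching factor $S$, at most $A$ actions per state, and undiscounted total rewards in $[0,1]$. For all $\epsilon,\delta\in(0,1)$, Algorithm 1 returns an $\epsilon$-optimal policy with probability at least $1-\delta$ using*

$$N=\mathcal O\left(\left(\frac{2ASH}{\epsilon}\right)^{2H}\left(\log\frac1\delta+H\log S\right)\right)\tag{1}$$

*simulations.*

The guarantee is vacuous if $\epsilon\ge1$ or $\delta\ge1$. With a single action, or with branching factor one, every policy is optimal. So we assume from now on that $A,S\ge2$, and prove a stronger statement.

**Theorem 2.** *Consider an MDP as in Definition 1. Let $N\ge1$, $\delta\in(0,1)$, and $L=\ln\left(2^S(AS)^H/\delta\right)$. With probability at least $1-\delta$, the MDP learned by Algorithm 1 satisfies*

$$|\hat R(\pi)-R(\pi)|\le\sqrt{\frac{8A^HS^{H-1}L}{N}}\qquad\text{for all policies }\pi.\tag{2}$$

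*On this event, the learned policy is $\epsilon$-optimal provided that*

$$N\ge\frac{32A^HS^{H-1}L}{\epsilon^2}.\tag{3}$$

Both theorems are proved in Appendix A.

## 4 Related Work

The proof in [2] adapts the method of Kearns and Singh [9], who treat well-sampled and poorly sampled states separately. Karabag and Topcu [5] follow a similar plan for discounted offline learning. They determine the accuracy needed at each pair, then the visits needed for that accuracy, and then the trajectories needed for those visits.

The closest argument to ours is that of Kaufmann *et al.* [6], which builds on Fiechter [1]. They obtain an $\epsilon^{-2}$ rate, up to logarithms, for the optimal policy of an empirical model, using adaptive exploration in general finite-horizon MDPs. The rate itself is therefore not new, and neither is our one-step error decomposition (6), which appears in their analysis. To turn that decomposition into a sample size, they use a time-uniform deviation inequality, a second recursion under the true transitions, a comparison of actual and expected visit counts, and a summation over episodes. Our contribution is to observe that, for balanced wandering on a tree, none of these is needed: once multiplied by $\sqrt{n(s)}$, the decomposition closes as an induction.

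Kearns, Mansour, and Ng [7] evaluate policies directly from uniformly random trajectories. Shah *et al.* [11] derive confidence bounds in tree MDPs from unbiased estimates of terminal probabilities. These bounds concern estimators other than the learned MDP of Theorem 1. Kalyanakrishnan *et al.* [4] do analyze the learned MDP, but with a simulator that can sample any state-action pair on demand.

Our remaining devices are standard. Propagating error bounds up a tree is familiar from sparse sampling [8] and Monte Carlo tree search [12]. Drawing samples in advance is common in bandit theory [10], and the union bound over subsets in Lemma 1 is the one used by Weissman *et al.* [13].

## 5 Conclusion

The guarantee for balanced wandering rests on two facts. In a tree, the number of times a pair is tried is independent of the outcomes of those tries. And a rarely visited child, whose value may be poorly estimated, receives correspondingly little weight in its parent's estimate. Together they give the theorem of [2] for every horizon, with explicit constants and a smaller sample size.

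## A Proof of Theorems 1 and 2

### A.1 Proof Plan

Lemma 1 bounds the error of each learned transition in terms of its own sample count. Lemma 2, which is deterministic, carries this bound to the root. Throughout, $\lambda=\sqrt{L/2}$. Since $L\ge\ln16>2$, we have $\lambda\ge1$.

The only result we import is Hoeffding's inequality [3]: the average of $m$ independent $[0,1]$-valued random variables exceeds its expectation by $t>0$ or more with probability at most $e^{-2mt^2}$.

When a pair $(s,a)$ is fixed, we abbreviate $T(s,a,\cdot)$ and $\hat T(s,a,\cdot)$ to $T(\cdot)$ and $\hat T(\cdot)$.

### A.2 Transition Errors

**Lemma 1.** *With probability at least $1-\delta$, every pair $(s,a)$ with $m=n(s,a)\ge1$ and every $[0,1]$-valued function $f$ satisfy*

$$\Big|\sum_{s'}\big(\hat T(s')-T(s')\big)f(s')\Big|\le\frac{\lambda}{\sqrt m}.\tag{4}$$

*Proof.* Draw in advance, all independently, a list of $N$ samples from $T(s,a,\cdot)$ for each pair, and a list of tie-breaking choices for each state. Let the simulations read each list in order. The count $n(s,a)$ is determined by the tie-breaking choices and the lists at proper ancestors of $s$, so it is independent of the list of $(s,a)$.

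Thus, given $n(s,a)=m\ge1$, the distribution $\hat T$ is the empirical distribution of $m$ independent samples from $T$. By Hoeffding's inequality, a fixed set $B$ of successors has $\hat T(B)-T(B)>\lambda/\sqrt m$ with probability at most $e^{-L}$, whatever the value of $m$. At most $A\sum_{d<H}(AS)^d\le(AS)^H$ pairs are reachable, and each has at most $2^S$ such sets. So, except with probability $2^S(AS)^He^{-L}=\delta$, none of these deviations occurs.

In that case, take $B=\{s':\hat T(s')>T(s')\}$. The sum in (4) is at most $\hat T(B)-T(B)\le\lambda/\sqrt m$. Replacing $f$ by $1-f$ gives the other sign. □

### A.3 Value Errors

Define

$$c_0=0,\qquad c_h=\sqrt A\,\big(2\lambda+\sqrt S\,c_{h-1}\big).\tag{5}$$

**Lemma 2.** *Suppose the event of Lemma 1 holds. Let $\pi$ be any policy, and put $e(s)=|\hat V^\pi(s)-V^\pi(s)|$. If the subtree rooted at $s$ has depth at most $h$, then*

$$\sqrt{n(s)}\;e(s)\le c_h.$$

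*Proof.* We use induction from the terminal states upward.

*Basis:* At a terminal state, either $n(s)=0$ or $e(s)=0$.

*Step:* At a non-terminal state, $\hat V^\pi(s)-V^\pi(s)$ is an average, over actions, of the differences $\sum_{s'}\hat T(s')\hat V^\pi(s')-\sum_{s'}T(s')V^\pi(s')$. Choose an action $a$ whose difference is largest in absolute value, and let $m=n(s,a)$. If $m\ge1$, then

$$e(s)\le\Big|\sum_{s'}\big(\hat T(s')-T(s')\big)V^\pi(s')\Big|+\sum_{s'}\hat T(s')\,e(s').\tag{6}$$

Multiply by $\sqrt m$, apply (4), and use $m\hat T(s')=n(s,a,s')\le n(s')$:

$$\sqrt m\;e(s)\;\le\;\lambda+\sum_{s'}\sqrt{\hat T(s')}\,\sqrt{n(s')}\;e(s')\;\le\;\lambda+\sqrt S\,c_{h-1}.$$

The second inequality uses the induction hypothesis and $\sum_{s'}\sqrt{\hat T(s')}\le\sqrt S$, which is Cauchy–Schwarz. The resulting bound on $\sqrt m\,e(s)$ also holds, trivially, when $m=0$.

Balanced wandering keeps the action counts at $s$ within one of each other, so $n(s)\le A(m+1)$. Since $e(s)\le1\le\lambda$,

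$$\sqrt{n(s)}\;e(s)\le\sqrt A\,\big(\sqrt m+1\big)\,e(s)\le\sqrt A\,\big(2\lambda+\sqrt S\,c_{h-1}\big)=c_h.\qquad\square$$

### A.4 Choosing the Sample Size

*Proof of Theorem 2.* Unrolling (5), and using $\sqrt{AS}\ge2$, gives

$$c_H=2\lambda\sqrt A\sum_{k=0}^{H-1}(AS)^{k/2}\le4\lambda\sqrt{A^HS^{H-1}}=\sqrt{8A^HS^{H-1}L}.$$

Since $n(s^0)=N$, Lemma 2 at the root yields (2). Under (3), the right side of (2) is at most $\epsilon/2$. So for every policy $\pi$,

$$R(\hat\pi)\ge\hat R(\hat\pi)-\epsilon/2\ge\hat R(\pi)-\epsilon/2\ge R(\pi)-\epsilon.\qquad\square$$

*Proof of Theorem 1.* Let $G=\ln(1/\delta)+H\ln S$, so that $G\ge H\ln2$. Since $A\le2^{A-1}$,

$$L=G+S\ln2+H\ln A\le(A+S)\,G\le AS\,G.$$

The right side of (3) is therefore at most

$$\frac{32(AS)^{H+1}G}{\epsilon^2}\le8\left(\frac{2ASH}{\epsilon}\right)^{2H}G,\tag{7}$$

which is the bound (1). □

**Remark (Random rewards).** The proof in [2] treats deterministic rewards and mentions an extension to random ones. Here that extension changes only the basis of the induction. Suppose each visit to a terminal state $z$ yields an independent draw from a distribution on $[0,1]$ with mean $r(z)$, and the learner averages these draws.

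As in Lemma 1, $n(z)$ is independent of the list of draws at $z$. So $\sqrt{n(z)}\,e(z)\le\lambda$ at all of the at most $(AS)^H$ reachable terminal states, except with probability $2(AS)^He^{-L}\le\delta/2$. Starting (5) from $c_0=\lambda$ gives

$$c_H\le\big(4+\sqrt S\big)\lambda\sqrt{A^HS^{H-1}}\le4\lambda(AS)^{H/2}.$$

Hence $N\ge32(AS)^HL/\epsilon^2$ suffices, with failure probability at most $3\delta/2$. This threshold is still bounded by (7), so replacing $\delta$ by $2\delta/3$ gives (1).
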